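# A linearization criterion for maximal regularity of monotone operators and an iterative process for nonsymmetric linear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a maximal monotone operator, possibly nonlinear and set-valued, on a real separable Hilbert space. We show that four properties are equivalent, each with a constant independent of the data: maximal $L^2$-regularity of $u'+Tu\ni f$; the smoothing estimate $|u'(t)|=O(1/t)$ for all constant right-hand sides in the range of $T$; the corresponding rate $O(1/k)$ of the proximal point method for all step sizes; and a uniform resolvent bound on the imaginary axis for the linearizations of $T$. This extends the theorems of Hille and de Simon to nonlinear monotone operators.

We apply the result to Zhu's variable metric process for a linear variational inequality with a positive semidefinite, possibly nonsymmetric, matrix $A$ and a closed convex set $C\subset R^n$. We determine the pairs $(A,C)$ for which the process converges, for every solvable right-hand side, under all sufficiently small variations of the metric. The variations need not be summable.

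**Key words:** Maximal regularity; Monotone operator; Projection; Iterative process; Linear variational inequality.

## 1 Introduction

Let $H$ be a real separable Hilbert space and $T$ a maximal monotone operator on $H$. Consider

$$u'+Tu\ni f. \tag{1.1}$$

If $T$ is linear, three properties are equivalent: the resolvents $(I+ihT)^{-1}$, $h\in R$, are uniformly bounded; the solutions with $f=0$ satisfy $t|u'(t)|\le M|u(0)|$; and the solutions with $u(0)=0$ satisfy $\|u'\|_{L^2}\le M\|f\|_{L^2}$. This is Hille's description of analytic semigroups together with de Simon's theorem and its converse [Paz.1983; Sim.1964; Dor.1993]. The last two estimates have counterparts for subdifferentials of convex functions [Bre.1971]. De Simon's proof takes the Fourier transform of the equation, and Brézis's proof uses the potential. A general monotone operator allows neither.

In this paper we prove the equivalence for every maximal monotone operator, with the resolvent bound imposed on its linearizations (theorem 2.3). In particular, uniform smoothing alone implies maximal regularity. We assume no potential, no angle condition on the numerical range, and no continuity of the linearizations. The same criterion decides when the steps of the proximal point method are uniformly $O(1/k)$. That rate is known for subdifferentials, while the sharp general rate is $O(k^{-1/2})$ [Bre.1978; Gu.2020].

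The question arose from [Zhu.1988], where a linear variational inequality is solved by projections in varying metrics. Convergence of the whole sequence is proved there for symmetric positive definite $A$, and the cases of non-definite and of nonsymmetric $A$ are posed as problems. A change of metric produces an error proportional to the step, and maximal regularity absorbs such errors. For positive semidefinite $A$ this leads to a dichotomy (theorem 3.2). If certain eigenvalues attached to $(A,C)$ lie in a sector of half-angle less than $\pi/2$, the process converges with finite length under all small variations of the metric, provided a solution exists. Otherwise arbitrarily small variations make it cycle for some solvable right-hand side.

Section 2 contains the regularity theorem, and section 3 treats the iterative process.

## 2 The regularity theorem

Operators are identified with their graphs. For $h>0$ put $J_h=(I+hT)^{-1}$ and $R_h=2J_h-I$. The maps $J_h$, $I-J_h$ and $R_h$ are nonexpansive on $H$, and $R_h(x+h\xi)=x-h\xi$ for $(x,\xi)\in T$. For $p=(x,\xi)$ and $p'=(x',\xi')$ in $T$ let

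$$m(p,p'):=\langle \xi-\xi',x-x'\rangle\ge0 .$$

A solution of (1.1) is a function, $H^1$ on bounded intervals, that satisfies it almost everywhere. For functions, $\|\cdot\|$ is the $L^2$ norm.

**Lemma 2.1** [Bre.1973] Solutions $u,v$ with right-hand sides $f,g$ satisfy $|u(t)-v(t)|\le|u(0)-v(0)|+\int_0^t|f-g|$. If $f\equiv\zeta$ and $(u_0,\xi_0)\in T$, there is a solution on $[0,\infty)$ with $u(0)=u_0$. It stays in the domain of $T$, and $|u'|$ is nonincreasing and at most $|\xi_0-\zeta|$. The iterates $x_0=u_0$, $x_{k+1}=J_\tau(x_k+\tau\zeta)$ tend to $u(t)$ as $\tau\to0$, $k\tau\to t$.

**Lemma 2.2** [Ben.2000, chapter 6] A Lipschitz map $H\to H$ is Gâteaux differentiable outside a Borel set that is null for every nondegenerate Gaussian measure.

A *linearization* of $T$ at $(z,\zeta)\in T$ is a maximal monotone linear subspace $L\subset H\times H$ such that

$$\operatorname{dist}((z,\zeta)+tp,\,T)=o(t)\qquad(t\to0)\quad\forall p\in L .$$

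Since $J_h$ is Lipschitz, it then has the Gâteaux derivative $(I+hL)^{-1}$ at $z+h\zeta$, for every $h>0$. Conversely, a Gâteaux derivative of $J_h$ is linear and firmly nonexpansive, so it is the resolvent of a linearization. If $T:H\to H$ is $C^1$, the linearizations are the derivatives $T'(x)$. We write $L_{\mathbb C}$ for the complexification of $L$.

**Theorem 2.3** Let $T$ be maximal monotone on the separable space $H$. The following statements are equivalent.

1) There is $M_1$ such that for every linearization $L$ of $T$
$$|X|\le M_1|X+ih\Xi|\qquad\forall (X,\Xi)\in L_{\mathbb C},\ \forall h\in R .$$

2) There is $M_2$ such that for all $(z,\zeta)\in T$, $t_1>0$ and $f\in L^2(0,t_1;H)$, equation (1.1) has a solution with $u(0)=z$, and
$$\|u'\|\le M_2\|f-\zeta\| .$$

3) There is $M_3$ such that for all $(z,\zeta)\in T$, every solution of $u'+Tu\ni\zeta$ starting in the domain of $T$ satisfies
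$$t\,|u'(t)|\le M_3|u(0)-z|\qquad\text{for almost all }t>0.$$

4) There is $M_4$ such that for all $(z,\zeta)\in T$, $\tau>0$ and $x_0\in H$, the iterates $x_{k+1}=J_\tau(x_k+\tau\zeta)$ satisfy
$$(k+1)|x_{k+1}-x_k|\le M_4|x_0-z|\qquad\forall k .$$

Each constant can be bounded in terms of any other, independently of $H$ and $T$.

We take all $M_j\ge1$. The statements and their constants are unchanged if the graph is translated or $T$ is replaced by $\tau T$.

The proof needs two lemmas. The first transfers the resolvent bound from the linearizations to averages over the graph itself.

**Lemma 2.4** Suppose that 1) holds. Let $p=(x,\xi)$ be a bounded random element of $T$ and $p'$ an independent copy. Let $\psi$ be a complex random variable with $\mathbb E\psi=0$ and $|\psi|\le1$, and put $X=\mathbb E\psi x$, $\Xi=\mathbb E\psi\xi$. Then, with $B$ depending only on $M_1$,

$$|X|^2\le B\big(|X+ih\Xi|^2+h\,\mathbb E\,m(p,p')\big)\qquad\forall h>0. \tag{2.1}$$

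**Proof** Write $R=R_h$. For any complex vectors $X,\Xi$, the vectors $W=X+h\Xi$ and $W^*=X-h\Xi$ satisfy

$$W^*+iW=(1+i)(X+ih\Xi). \tag{2.2}$$

Also $|W|\le2|X|+|X+ih\Xi|$. Hence 1) shows that every Gâteaux derivative $R'$ of $R$ satisfies

$$|Z|\le3M_1|R'Z+iZ|\qquad\text{for all complex vectors }Z. \tag{2.3}$$

Now let $X,\Xi$ be as in the lemma and $w=x+h\xi$. Then $W=\mathbb E\psi w$ and $W^*=\mathbb E\psi R(w)$.

We first show that $R$ is almost affine on a disc, by an inequality of Zarantonello [Zar.1971]. For complex $a$ with $|a|\le1$, the function $\rho_a=1+\operatorname{Re}(a\psi)$ is a probability density bounded by 2. The means of $w$ and $R(w)$ under this density are

$$w_a=\mathbb Ew+\operatorname{Re}(aW),\qquad r_a=\mathbb ER(w)+\operatorname{Re}(aW^*).$$

Since $R$ is nonexpansive,

$$|R(w_a)-r_a|^2+\operatorname{Var}_aR(w)=\mathbb E_a|R(w_a)-R(w)|^2\le\operatorname{Var}_aw .$$

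A variance is half the mean squared distance between independent copies, and $|w-w'|^2-|R(w)-R(w')|^2=4h\,m(p,p')$. Therefore

$$|R(w_a)-r_a|^2\le 8h\,\mathbb E\,m(p,p')=:\delta^2 .$$

Fix $\eta>\delta+|W^*+iW|$. By lemma 2.2 and Fubini's theorem, there are points $\bar w$ arbitrarily close to $\mathbb Ew$ such that $R$ is Gâteaux differentiable at $\bar w+\operatorname{Re}(aW)$ for almost all $a$. Choose one so close that the Lipschitz function

$$g(a):=R(\bar w+\operatorname{Re}(aW))-\mathbb ER(w)+\operatorname{Re}(iaW)$$

satisfies $|g(a)|\le\eta$ for $|a|\le1$.

Write $W=U+iV$ and $a=a_1+ia_2$. Almost everywhere,

$$\partial_1g=R'U-V,\qquad \partial_2g=-R'V-U .$$

Since $R'$ is a contraction, $|V+\partial_1g|^2+|U+\partial_2g|^2\le|U|^2+|V|^2$. That is,

$$|R'W+iW|^2=|\partial_1g|^2+|\partial_2g|^2\le-2\langle V,\partial_1g\rangle-2\langle U,\partial_2g\rangle .$$

Integrate over the square $|a_1|,|a_2|\le\frac12$. The right side gives at most $4\eta(|U|+|V|)\le6\eta|W|$. By (2.3), $|W|\le54M_1^2\eta$. Finally $|X|\le\frac12(|W|+|W^*|)\le|W|+\eta$. Letting $\eta$ decrease and using (2.2), we obtain (2.1). ∎

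The second lemma passes from continuous time to relaxed steps with relative errors.

**Lemma 2.5** Suppose that 2) holds and $0<\lambda\le1$. There are $\sigma\in(0,\frac12]$ and $\Lambda\ge1$, depending only on $M_2$ and $\lambda$, with the following property. Suppose that $(y_k,\xi_k)\in T$ and

$$|y_k-x_k+\xi_k|\le\sigma|y_k-x_k|,\qquad x_{k+1}=x_k+\lambda_k(y_k-x_k),\qquad\lambda\le\lambda_k\le1 \tag{2.4}$$

for all $k\ge 0$. Then

$$|y_{k+1}-y_k|\le2(|\xi_k|+|\xi_{k+1}|), \tag{2.5}$$

and for all $l\le N$ and $(z,\zeta)\in T$

$$\sum_{k=l}^N|\xi_k|^2\le\Lambda\big(|y_l-z|\,|\xi_l-\zeta|+|\xi_l|^2+(N-l)|\zeta|^2\big). \tag{2.6}$$

**Proof** We first show that every Lipschitz path $(u,\xi):[0,t_1]\to T$ satisfies

$$\|u'\|^2\le M_2^2\big(\|u'+\xi-\zeta\|^2+16\,|u(0)-z|\,|\xi(0)-\zeta|\big). \tag{2.7}$$

We may take $(z,\zeta)=(0,0)$. For $h>0$ put $w=u(0)+h\xi(0)$ and

$$v(s)=J_h(sw/h),\qquad\eta(s)=h^{-1}(sw/h-v(s)),\qquad0\le s\le h .$$

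This path in $T$ joins $(0,0)$ to $(u(0),\xi(0))$, and $|v'|,|\eta|\le|w|/h$. Thus $\|v'+\eta\|^2\le4|w|^2/h$. Apply 2) to $v$ followed by $u$, using uniqueness of solutions, and take the infimum over $h$. This gives (2.7).

Now let $\sigma\le\frac12$ and put $r_k=y_k-x_k$, $s_k=r_{k+1}-r_k$. Then $\frac12|r_k|\le|\xi_k|\le\frac32|r_k|$ and

$$y_{k+1}-y_k=r_{k+1}-(1-\lambda_k)r_k=s_k+\lambda_kr_k ,$$

which gives (2.5). For $m_k=\langle\xi_{k+1}-\xi_k,y_{k+1}-y_k\rangle\ge0$, (2.4) gives

$$m_k+\Big(1-\frac{\lambda_k}2\Big)|s_k|^2\le\frac{\lambda_k}2\big(|r_k|^2-|r_{k+1}|^2\big)+\sigma(|r_k|+|r_{k+1}|)^2 .$$

The case $N=l$ of (2.6) is trivial, so let $N>l$ and $U=\sum_{k=l}^N|r_k|^2$. Dividing by $\lambda_k$ and summing, we get

$$V:=\sum_{k=l}^{N-1}(m_k+|s_k|^2)\le|r_l|^2+8\sigma U/\lambda. \tag{2.8}$$

Let $w(s)$, $0\le s\le1$, run affinely from $y_k+\xi_k$ to $y_{k+1}+\xi_{k+1}$, and put $u=J_1(w)$, $\xi=w-u$. Monotonicity gives $|\dot u|^2\le\langle\dot u,\dot w\rangle$. Hence

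$$\int_0^1|\dot u-(y_{k+1}-y_k)|^2ds\le m_k .$$

So $u$ and $\xi$ differ from their affine interpolants by at most $\sqrt{m_k}$. Traverse this arc in time $\lambda_k$. On it,

$$\int|u'-r_k|^2dt\le\frac{m_k+|s_k|^2}{\lambda},\qquad|\xi+r_k|\le\sqrt{m_k}+|s_k|+\sigma(|r_k|+|r_{k+1}|).$$

Join the arcs for $l\le k<N$, and note that $|r_N|\le|r_{N-1}|+|s_{N-1}|$. With $c$ depending only on $\lambda$,

$$U\le c(\|u'\|^2+V),\qquad\|u'+\xi-\zeta\|^2\le c\big(V+\sigma^2U+(N-l)|\zeta|^2\big).$$

By (2.7) and (2.8), with $c'$ depending only on $M_2$ and $\lambda$,

$$U\le c'\big(\sigma U+|r_l|^2+(N-l)|\zeta|^2+|y_l-z|\,|\xi_l-\zeta|\big).$$

Choosing $\sigma\le1/(2c')$ proves (2.6). ∎

**Proof of theorem 2.3**

*1) implies 2).* We may take $(z,\zeta)=(0,0)$. It is enough to treat step functions $f$. Indeed, if step functions converge in $L^2$, their solutions converge uniformly by lemma 2.1 and are bounded in $H^1$ by the estimate. The limit is a solution because $T$ is strongly-weakly closed in $L^2$.

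For a step function $f$, lemma 2.1 provides a Lipschitz solution. Extend $u$ and $f$ by zero for $t<0$. For $t>t_1$ let $u$ solve $u'+Tu+\varepsilon u\ni0$, and put $f=-\varepsilon u$. Then $u$ and $u'$ decay like $e^{-\varepsilon t}$, and $\|f\|^2$ has increased by at most $\varepsilon|u(t_1)|^2/2$. As $\varepsilon>0$ is arbitrary, it suffices to prove the estimate on $R$ when $u\in H^1(R;H)$ and $p=(u,\xi)$, $\xi=f-u'$, is a bounded square integrable path in $T$.

We begin with an estimate of half a time derivative, of the kind used for linear equations in [Kap.1966]. Put $\Delta_rg=g(\cdot+r)-g$. Since $\int\langle\Delta_ru',\Delta_ru\rangle=0$,

$$\mathcal E(r):=\int_Rm(p(t+r),p(t))\,dt=\int_R\langle\Delta_rf,\Delta_ru\rangle\,dt .$$

Plancherel's theorem and $\int_0^\infty|e^{ir\omega}-1|^2r^{-2}dr=\pi|\omega|$ give

$$\int_0^\infty\mathcal E(r)\frac{dr}{r^2}\le\pi\|f\|\,\|u'\|. \tag{2.9}$$

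For complex $\varphi\in C_c^\infty(R)$ with integral zero, and $g\in L^2(R;H)$, define

$$g_\varphi(t,h)=\int\varphi(s)g(t+hs)\,ds,\qquad[\varphi]^2=\frac12\int_R|\hat\varphi(\omega)|^2\frac{d\omega}{|\omega|},$$

where $\hat\varphi(\omega)=\int\varphi(s)e^{-i\omega s}ds$. Since $|\hat g|$ is even, Plancherel's theorem gives Calderón's identity

$$\int_0^\infty\!\!\int_R|g_\varphi(t,h)|^2\,dt\,\frac{dh}h=[\varphi]^2\|g\|^2. \tag{2.10}$$

Fix $0\ne\chi\in C_c^\infty(R)$ and take $\varphi(s)=(e^{is}\chi(s/N))'$. Then $\varphi+i\varphi'=iN^{-1}(e^{is}\chi'(s/N))'$. We have

$$[\varphi]^2=\frac N2\int|1+\omega/N|\,|\hat\chi(\omega)|^2d\omega ,$$

which grows like $N$. The same formula for $\chi'$ gives $[\varphi+i\varphi']^2=O(1/N)$. Fix $N$, depending only on $B$, such that

$$4B\,[\varphi+i\varphi']^2\le[\varphi]^2. \tag{2.11}$$

Let $s,s'$ be independent and uniformly distributed on an interval of length $\ell$ containing the support of $\varphi$. Apply lemma 2.4 to $p(t+hs)$ and $\psi=\varphi'(s)/\max|\varphi'|$. Up to a common constant factor,

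$$X=u_{\varphi'}=-h\,(u')_\varphi,\qquad\Xi=f_{\varphi'}-(u')_{\varphi'},\qquad X+ih\Xi=h\big(if_{\varphi'}-(u')_{\varphi+i\varphi'}\big).$$

Hence, with $c$ depending only on $B$,

$$|(u')_\varphi|^2\le2B|(u')_{\varphi+i\varphi'}|^2+2B|f_{\varphi'}|^2+\frac ch\,\mathbb E\,m(p(t+hs),p(t+hs')).$$

Integrate against $dt\,dh/h$. The last term gives $c\,\mathbb E|s-s'|\int_0^\infty\mathcal E(r)r^{-2}dr$. By (2.9)–(2.11),

$$\tfrac12[\varphi]^2\|u'\|^2\le2B[\varphi']^2\|f\|^2+\pi c\,\ell\,\|f\|\,\|u'\| .$$

This proves 2).

*2) implies 4).* We may take $\tau=1$ and $\zeta=0$. Then (2.4) holds with $\lambda_k=1$, $y_k=x_{k+1}$ and $\xi_k=x_k-x_{k+1}$. Put $d=|x_0-z|$. We have $|y_k-z|\le d$ and $|\xi_{k+1}|\le|\xi_k|\le d$. By (2.6), the tails $S_l=\sum_{k\ge l}|\xi_k|^2$ satisfy $S_l\le2\Lambda d|\xi_l|$, that is,

$$S_l^2\le(2\Lambda d)^2(S_l-S_{l+1}).$$

Thus $1/S_{l+1}-1/S_l\ge(2\Lambda d)^{-2}$ as long as $S_{l+1}>0$, and $S_l\le(2\Lambda d)^2/l$ for $l\ge1$. Since $l|\xi_{2l}|^2\le S_l$, statement 4) holds with $M_4=8\Lambda$.

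*4) implies 3).* For $l>k\ge1$ we have $|x_l-x_k|\le M_4|x_0-z|(l-k)/k$. By lemma 2.1, $|u(t')-u(t)|\le M_4|u(0)-z|(t'-t)/t$ for $t'>t>0$.

*3) implies 1).* Let $L$ be a linearization at $(z,\zeta)$ and $(X,\Xi)\in L_{\mathbb C}$. By conjugation we may assume $h>0$. Put

$$\rho=|X+ih\Xi|,\qquad(v(t),\eta(t))=\operatorname{Re}\big(e^{-it/h}(X,\Xi)\big)\in L .$$

Then $|v'+\eta|\le\rho/h$.

The graphs $T_\varepsilon=\varepsilon^{-1}(T-(z,\zeta))$ satisfy 3) with the same constant. The curve $(v,\eta)$ is compact, so the distance from its points to $T_\varepsilon$ tends to zero uniformly as $\varepsilon\to0$. Choose points of $T_\varepsilon$ tending to $(v(0),\eta(0))$, and let $u_\varepsilon$ solve $u'+T_\varepsilon u\ni0$ from their first coordinates. By lemma 2.1, $u_\varepsilon$ and $u_\varepsilon'$ are uniformly bounded. Monotonicity gives

$$\tfrac12\tfrac d{dt}|u_\varepsilon-v|^2\le(\rho/h)|u_\varepsilon-v|+o(1).$$

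Hence $|u_\varepsilon(t)-v(t)|\le t\rho/h+o(1)$ for each $t$. Since $v(t+\pi h)=-v(t)$, statement 3) yields in the limit

$$2|v(t)|\le\pi hM_3|X|/t+(2t/h+\pi)\rho .$$

Choose $t\in[\pi M_3h,\pi(M_3+1)h]$ with $|v(t)|\ge|X|/\sqrt2$. We get $(\sqrt2-1)|X|\le\pi(2M_3+3)\rho$, which is 1). ∎

## 3 Iterative process for nonsymmetric linear variational inequalities

Let $C\subset R^n$ be nonempty, closed and convex, with normal cone $N_C$. Let $A$ satisfy $\langle Ax,x\rangle\ge0$ for all $x$; symmetry is not assumed. Let GS be the set of symmetric positive definite matrices. For $G\in GS$, $P_C^G$ is the projection on $C$ in the norm $\langle Gx,x\rangle^{1/2}$, and $P_C=P_C^I$. For matrices, $\|\cdot\|$ is the spectral norm.

**Problem LVIP(A,b,C)** Find $x^*\in C$ with $\langle Ax^*-b,x-x^*\rangle\ge0$ for all $x\in C$.

Equivalently $b\in Tx^*$, where $T=A+N_C$ is maximal monotone.

**Algorithm 3.1** [Zhu.1988] Let $x_0\in C$ and

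$$y_k=P_C^{D_k}\big[x_k-D_k^{-1}(Ax_k-b+E_k(x_{k+1}-x_k))\big],\qquad x_{k+1}=\lambda_ky_k+(1-\lambda_k)x_k, \tag{3.1}$$

where $D_k\in GS$, $E_k\in R^{n\times n}$ and $0<\lambda\le\lambda_k\le1$. (Zhu takes $\lambda_k<1$.)

For $C=R^n_+$ and diagonal $D_k$ this is the method of [Man.1977], which [Ahn.1981] analysed for a class of nonsymmetric matrices. For symmetric $A$ and polyhedral $C$, convergence of matrix splitting without definiteness is due to [Luo.1991; Luo.1992]. The general theorems for monotone problems require summable relative errors [Roc.1976], or metrics that are monotone up to a summable perturbation [Com.2014].

Let $\operatorname{sp}(A,C)$ be the set of complex numbers $\alpha$ such that

$$(AQ+I-Q)v=\alpha Qv,\qquad Qv\ne0,$$

for some $v\in\mathbb C^n$ and some Jacobian $Q$ of $P_C$ at a point of differentiability. For $\kappa\in(0,1]$ consider the condition

$$\operatorname{Re}\alpha\ge\kappa|\alpha|\qquad\forall\alpha\in\operatorname{sp}(A,C). \tag{3.2}$$

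**Theorem 3.2** Let $A$ be positive semidefinite, $C$ nonempty, closed and convex, and $0<\lambda\le1$.

1) Suppose that (3.2) holds. There are $\sigma>0$ and $c$, depending only on $n,\kappa,\lambda$, with the following property. If LVIP(A,b,C) has a solution $x^*$, and for some $\tau>0$
$$\|I-\tau(D_k+\lambda_kE_k-A)\|\le\sigma\qquad\forall k, \tag{3.3}$$
then algorithm 3.1 is well defined, $\{x_k\}$ converges to a solution, and
$$\sum_k|x_{k+1}-x_k|\le c\,|x_0-x^*| .$$

2) Suppose that (3.2) fails for every $\kappa>0$, and let $0<\sigma<1$. There are $b$ for which LVIP(A,b,C) is solvable, $\tau>0$, and $D_k\in GS$ with $\|I-\tau D_k\|+\tau\|A\|\le\sigma$, such that algorithm 3.1 with $E_k=0$ and $\lambda_k=\lambda$ generates a nonconstant periodic sequence. These data satisfy (3.3).

We need three lemmas. Call $\alpha$ an *eigenvalue* of a linearization $L$ if $(X,\alpha X)\in L_{\mathbb C}$ for some $X\ne0$. Monotonicity gives $\operatorname{Re}\alpha\ge0$.

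**Lemma 3.3** For $H=R^n$, statement 1) of theorem 2.3 holds if and only if, for some $\kappa\in(0,1]$, all eigenvalues of all linearizations satisfy $\operatorname{Re}\alpha\ge\kappa|\alpha|$. In that case $M_1$ is bounded in terms of $n$ and $\kappa$. For $T=A+N_C$ these eigenvalues form the set $\operatorname{sp}(A,C)$.

**Proof** For $\alpha\ne0$ we have $\min_{h\in R}|1+ih\alpha|=\operatorname{Re}\alpha/|\alpha|$. So 1) gives the condition with $\kappa=1/M_1$.

Conversely, the condition gives $|1+ih\alpha|\ge\kappa\max(1,h|\alpha|)$ for $h>0$. Each eigenvalue $\beta$ of the contraction $R'=2(I+hL)^{-1}-I$ is $-1$ or has the form $(1-h\alpha)/(1+h\alpha)$. In the second case $|\beta+i|=\sqrt2|1+ih\alpha|/|1+h\alpha|$. In both cases $|\beta+i|\ge\kappa/2$.

Since $\|R'+iI\|\le2$, the determinant shows that the least singular value of $R'+iI$ is at least $(\kappa/4)^n$. For $(X,\Xi)\in L_{\mathbb C}$ we have $|X|\le|X+h\Xi|$, so (2.2) gives 1).

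Finally, a subspace tangent to a monotone graph is monotone, and it is maximal exactly when its dimension is $n$. Hence $(X,\Xi)\mapsto(X,AX+\Xi)$ maps the linearizations of $N_C$ onto those of $A+N_C$. The former are the spaces $\{(Qv,v-Qv):v\in R^n\}$, because $P_C$ is the resolvent of $N_C$. ∎

The next lemma is geometric. The use of mean width comes from the length bounds for steepest descent curves in [Man.1991; Dan.2015].

**Lemma 3.4** For every $n$ and $\varepsilon>0$ there is $\Gamma(n,\varepsilon)$ such that, for compact convex sets $K_0\supset\dots\supset K_N$ in $R^n$ and points $u_j\in K_j$,

$$\sum_{j<N}\operatorname{dist}(u_j,K_{j+1})\le\varepsilon\sum_{j<N}|u_{j+1}-u_j|+\Gamma(n,\varepsilon)\max_j\operatorname{dist}(u_j,K_N).$$

**Proof** We use induction on $n$; the case $n=0$ is trivial. Let $d$ be the maximum on the right. We may replace $K_j$ by $\operatorname{conv}(K_N\cup\{u_j,\dots,u_N\})$. Let $W(K)$ be the mean of the support function of $K$ over the ball of radius 2 about the origin. Then $W$ is monotone and translation invariant, and $W(K_0)-W(K_N)\le2d$.

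*Step 1. For every $\beta\ge1$ there is $\gamma>0$ with this property. If $K$ is compact and convex and $\operatorname{dist}(u,K)=h>0$, then either $W(\operatorname{conv}(K\cup\{u\}))\ge W(K)+\gamma h$, or $K$ contains a segment of half-length $\beta h$ with midpoint within $2h$ of $u$.*

Normalize $h=1$ and $P_K(u)=0$. Put $r=n\beta+1$ and $S=\{x\in K:|x|=r\}$.

Suppose that $\operatorname{conv}S$ contains a point $o$ with $|o|\le1$. By Carathéodory's theorem, $o$ is a convex combination of points of $S$ in which some $x$ has weight at least $1/(n+1)$. Then $o\pm(x-o)/n\in K$, which gives the segment.

Otherwise there is a unit vector $e$ with $\langle e,x\rangle\le-1$ on $S$. Hence $\langle e,x\rangle\le-|x|/r$ for $x\in K$ with $|x|\ge r$. Recall that $\langle u,x\rangle\le0$ on $K$. Every $v$ within $1/(4r^2)$ of $u+e/(4r)$ therefore satisfies $\langle v,x\rangle\le\frac38$ on $K$, while $\langle v,u\rangle\ge\frac{13}{16}$ and $|v|\le2$. This gives the increase of $W$.

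*Step 2.* For $s\le t$ put

$$\rho(s,t)=\sum_{s\le j<t}\operatorname{dist}(u_j,K_{j+1}),\quad\ell(s,t)=\sum_{s\le j<t}|u_{j+1}-u_j|,\quad h(s,t)=\max_{s\le j\le t}\operatorname{dist}(u_j,K_t).$$

Let $\Gamma'=4\Gamma(n-1,\varepsilon/8)$, $\Theta=2(\Gamma'+1)/\varepsilon$ and $a=\Theta+3$. Take $\gamma$ from step 1 for $\beta=a+4a^2$. We claim that

$$\ell(s,t)<\Theta h(s,t)\quad\text{and}\quad W(K_s)-W(K_t)<\gamma h(s,t) \tag{3.4}$$

together imply $\rho(s,t)\le\frac\varepsilon2\ell(s,t)+\Gamma'h(s,t)$.

Normalize $h(s,t)=1$ and apply step 1 to $K_t$ and a point attaining this maximum. In suitable coordinates $(y,z)\in R^{n-1}\times R$, the set $K_t$ contains $\{0\}\times[-\beta,\beta]$. Moreover the points $u_j=(y_j,z_j)$, $s\le j\le t$, and their projections on $K_t$ have norm at most $a$.

Write $K[z]=\{y:(y,z)\in K\}$. For convex $K\supset K_t$, convex combinations with the segment give

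$$\Big(1-\frac{|z-z'|}{4a^2}\Big)K[z']\subset K[z],\qquad 0\in K[z]\qquad(|z|,|z'|\le a).$$

Put $\theta_s=1$ and $\theta_{j+1}=\theta_j(1-|u_{j+1}-u_j|/(4a^2))$, so that $1-\theta_j\le1/(4a)$. Let $K_j'=\theta_jK_j[z_j]$ and $u_j'=\theta_jy_j\in K_j'$. Then $K'_{j+1}\subset\theta_jK_{j+1}[z_j]\subset K_j'$, and

$$\operatorname{dist}(u_j',K'_{j+1})\ge\tfrac12\operatorname{dist}(u_j,K_{j+1}),\qquad|u'_{j+1}-u'_j|\le2|u_{j+1}-u_j| .$$

If $(y,z)=P_{K_t}(u_j)$, the point $\theta_t(1-\frac1{2a})y$ lies in $K_t'$ and within distance 2 of $u_j'$. The induction hypothesis with $\varepsilon/8$ now proves the claim.

*Step 3.* Given $t>0$, let $s<t$ be the largest index for which (3.4) fails, and let $s=0$ if there is none. The conclusion of step 2 holds for $(s+1,t)$, trivially so if $s+1=t$. Also $\operatorname{dist}(u_s,K_{s+1})\le h(s,t)$. Therefore

$$\rho(s,t)\le\tfrac\varepsilon2\ell(s,t)+(\Gamma'+1)h(s,t).$$

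If (3.4) fails, the last term is at most $\frac\varepsilon2\ell(s,t)$ or at most $(\Gamma'+1)(W(K_s)-W(K_t))/\gamma$. Otherwise $s=0$ and it is at most $(\Gamma'+1)d$. Start with $t=N$, repeat with $s$ in place of $t$, and add. This proves the lemma with $\Gamma=(\Gamma'+1)(1+2/\gamma)$. ∎

**Lemma 3.5** Let $T$ be maximal monotone on $R^n$ with $0\in Tx^*$, and let $(y_k,\xi_k)\in T$ satisfy (2.5) and (2.6). Then

$$\sum_k|\xi_k|\le c(n,\Lambda)\,(|y_0-x^*|+|\xi_0|).$$

**Proof** Take $x^*=0$. By (2.6), $\xi_k\to0$, and if one $\xi_k$ vanishes then so do all later ones. Assume $\xi_0\ne0$.

Let $a_j=2^{-j}|\xi_0|$, and let $k_j$ be the first index with $|\xi_{k_j}|\le a_j$. The blocks $I_j=\{k:k_j\le k<k_{j+1}\}$, some possibly empty, contain every $k$ with $\xi_k\ne0$. Put

$$v_j=y_{k_j},\qquad\ell_j=a_j+a_j^{-1}\sum_{k\in I_j}|\xi_k|^2,\qquad s_j=|v_0|+a_0+\sum_{i<j}\ell_i,\qquad t_j=\ell_j/s_j .$$

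On $I_j$ we have $|\xi_k|>a_j/2$. With (2.5), this gives

$$\sum_{I_j}|\xi_k|\le2\ell_j,\qquad\#I_j\le4\ell_j/a_j,\qquad|v_{j+1}-v_j|\le8\ell_j,\qquad|v_j|\le8s_j .$$

Since $s_{j+1}=(1+t_j)s_j$, it suffices to bound $S=\sum_{j\le N}t_j$ in terms of $n$ and $\Lambda$, for every $N$.

We draw two consequences from (2.6). With $(z,\zeta)=(0,0)$ it gives

$$\sum_{i\ge j}a_is_i=2a_js_j+\sum_{i\ge j}a_i\ell_i\le c_0a_js_j ,$$

where $c_0$ depends only on $\Lambda$. These tails therefore decrease at least by the factor $q=1-1/c_0$ at each step, and

$$a_is_i\le c_0q^{i-j}a_js_j\qquad(i\ge j). \tag{3.5}$$

Next let $\delta=(8\Lambda)^{-1/2}$. Applying (2.6) to $I_j$ and absorbing its last term, we get

$$\ell_j\le4\Lambda(|v_j-z|+a_j)\qquad\text{whenever }(z,\zeta)\in T,\ |\zeta|\le\delta a_j. \tag{3.6}$$

Put $u_j=v_j/s_j$, so that $|u_j|\le8$ and $|u_{j+1}-u_j|\le16t_j$. Let $K_j=\operatorname{conv}\{0,u_j,\dots,u_N\}$ for $j\le N$, and $K_j=\{0\}$ for $j>N$. Let $p$ be an integer with $2^{-p}\le\delta/2$.

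Fix $j\le N$. The point $w=s_jP_{K_{j+p}}(u_j)$ is a convex combination of $0$ and the $v_i$ with $j+p\le i\le N$. Put

$$d=|v_j-w|,\qquad e_j=\max_{j+p\le i\le N}2^{j-i}|v_i-v_j|,\qquad h=\frac{2(d+e_j+a_j)}{\delta^2a_j},$$

an empty maximum being zero. Choose $(z,\zeta)\in T$ with $z+h\zeta=w$. Average the monotonicity inequalities between $(z,\zeta)$ and the points $(0,0)$, $(v_i,\xi_{k_i})$, using the weights of the convex combination. This gives

$$h|\zeta|^2\le\max_{j+p\le i\le N}a_i|v_i-z|\le a_j(e_j+d)+\tfrac12\delta a_jh|\zeta| .$$

By the choice of $h$, this forces $|\zeta|\le\delta a_j$. So (3.6) applies, with $|v_j-z|\le d+h\delta a_j$. With $c_1=12\Lambda/\delta$ we obtain

$$t_j\le c_1\big(\operatorname{dist}(u_j,K_{j+p})+e_j/s_j+2^{-j}\big). \tag{3.7}$$

By (3.5), $2^{j-i}|v_i-v_j|/s_j\le8c_0q^{i-j}\sum_{j\le l<i}t_l$. Hence

$$\sum_{j\le N}e_j/s_j\le8c_0S\sum_{r\ge p}rq^r .$$

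Fix $p$, depending only on $\Lambda$, so large that this is at most $S/(4c_1)$.

Apply lemma 3.4 to the points $u_j$, $j\le N$, in each residue class modulo $p$, followed by the point $0$ and the set $\{0\}$. Adding the results,

$$\sum_{j\le N}\operatorname{dist}(u_j,K_{j+p})\le p\big(\varepsilon(16S+8)+8\Gamma(n,\varepsilon)\big).$$

Take $\varepsilon=1/(64pc_1)$ and sum (3.7). We get $S\le S/2+c(n,\Lambda)$. ∎

**Proof of theorem 3.2** Put $T=A+N_C$ and $r_k=y_k-x_k$. By the variational characterization of the projection, the first equation of (3.1) is equivalent to

$$b-(D_k+\lambda_kE_k-A)r_k\in Ty_k. \tag{3.8}$$

1) By lemma 3.3 and theorem 2.3, the operator $\tau(T-b)$ has property 2) of that theorem, with $M_2$ depending only on $n$ and $\kappa$. Take $\sigma$ from lemma 2.5.

Relation (3.8) is a linear variational inequality for $y_k$ with matrix $D_k+\lambda_kE_k$. This matrix is positive definite by (3.3), so $y_k$ exists and is unique. Moreover $\xi_k=-\tau(D_k+\lambda_kE_k-A)r_k$ satisfies (2.4) for $\tau(T-b)$. Monotonicity gives

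$$\tfrac12|r_0|^2\le-\langle\xi_0,r_0\rangle\le\langle\xi_0,x_0-x^*\rangle\le\tfrac32|r_0|\,|x_0-x^*| ,$$

so $|r_0|\le3|x_0-x^*|$. Lemmas 2.5 and 3.5 now give $\sum|r_k|\le c|x_0-x^*|$. Thus $x_k$ and $y_k$ have a common limit, and $\xi_k\to0$. The limit is a solution because $T$ is closed.

2) Let $\varepsilon=\sigma/10$. By lemma 3.3 there are a linearization $L$ at some $(z,b)\in T$ and a pair $(X,\alpha X)\in L_{\mathbb C}$ with $|X|=1$ and, after conjugation if necessary,

$$\alpha=\omega(\varepsilon'-i),\qquad\omega>0,\quad0\le\varepsilon'\le\varepsilon .$$

The point $z$ solves LVIP(A,b,C).

For $|a|=1$, the norm of $\operatorname{Re}(ae^{-\alpha t}X)$ is nonincreasing in $t$, since $L$ is monotone. At some $t\in[0,\pi/\omega]$ it is at least $e^{-\pi\varepsilon}/\sqrt2$. Hence

$$|\operatorname{Re}(aX)|\ge\tfrac12\qquad(|a|=1). \tag{3.9}$$

For an integer $N$ put

$$\beta=\frac{2\pi}N,\qquad\tau=\frac\beta{\lambda\omega},\qquad\gamma=\frac{e^{i\beta}-1}{e^{i\beta}-1+\lambda}=\frac{i\beta}\lambda+O(\beta^2).$$

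Fix $N$ so large that $|\gamma+\tau\alpha|\le2\varepsilon|\gamma|$ and $\tau\|A\|\le\varepsilon$. Since $L$ is a linearization, there are $N$-periodic sequences

$$(y_k,\xi_k)=(z,b)+t\operatorname{Re}\big(e^{ik\beta}(X,\alpha X)\big)+o(t)\in T\qquad(t\downarrow0).$$

Let $x_k$ be the periodic solution of $x_{k+1}=\lambda y_k+(1-\lambda)x_k$. Each $x_k$ is a convex combination of the $y_j$, with weights independent of $t$, so $x_k\in C$. Also

$$r_k=t\operatorname{Re}(e^{ik\beta}\gamma X)+o(t).$$

By (3.9), for small $t$ we have $r_k\ne0$ and $|r_k+\tau(\xi_k-b)|\le5\varepsilon|r_k|$.

The vector $g_k=\tau Ar_k-\tau(\xi_k-b)-r_k$ therefore satisfies $|g_k|\le6\varepsilon|r_k|$. A multiple of a reflection or of the identity gives a symmetric matrix $Z_k$ with $Z_kr_k=g_k$ and $\|Z_k\|\le6\varepsilon$. Put $D_k=\tau^{-1}(I+Z_k)\in GS$. Then $b-(D_k-A)r_k=\xi_k$, which is (3.8) with $E_k=0$. Finally $\|I-\tau D_k\|+\tau\|A\|\le7\varepsilon\le\sigma$. ∎

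**Corollary 3.6** Let $A$ be positive semidefinite.

1) If $\langle Ax,x\rangle=0$ implies $Ax=0$, then (3.2) holds for every $C$, with $\kappa$ depending only on $A$. This covers all positive definite matrices and all symmetric positive semidefinite ones.

2) Condition (3.2) holds for some $\kappa$ if $A$ is block triangular with diagonal blocks as in 1), and $C$ is a corresponding product of closed convex sets.

3) Let $C$ be a polyhedron. Then (3.2) holds for some $\kappa$ if and only if no compression of $A$ to the direction space of a face, including $C$ itself, has a nonzero purely imaginary eigenvalue. For $C=R^n_+$ these compressions are the principal submatrices.

**Proof** 1) The skew part of $A$ vanishes on the kernel of the symmetric part. Hence $|\operatorname{Im}X^*AX|\le c\operatorname{Re}X^*AX$ on $\mathbb C^n$ for some $c$. Since $P_C$ is the nonexpansive gradient of a convex function, $Q$ is symmetric and $0\le Q\le I$. With $X=Qv$,

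$$\alpha|X|^2=X^*AX+v^*Q(I-Q)v .$$

The last term is nonnegative, so $|\operatorname{Im}\alpha|\le c\operatorname{Re}\alpha$.

2) We may take $A$ lower triangular. The matrix $Q$ is block diagonal. If $j$ is the first block in which $Qv$ is nonzero, then $\alpha\in\operatorname{sp}(A_{jj},C_j)$, and 1) applies.

3) The Jacobians of the piecewise affine map $P_C$ are the orthogonal projectors on the direction spaces of the faces. So $\operatorname{sp}(A,C)$ is the finite set of eigenvalues of the compressions. ∎

For example, 2) applies to $A=\begin{pmatrix}I&0\\2I&I\end{pmatrix}$ on any product $C_1\times C_2$, although the numerical range of this matrix lies in no sector of half-angle less than $\pi/2$.

**Corollary 3.7** For a maximal monotone operator $T$ on $R^n$, the statements of theorem 2.3 are also equivalent to the following. There is $c$ such that

$$\int_0^\infty|u'|\,dt\le c\,|u(0)-z|$$

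for all $(z,\zeta)\in T$ and all solutions of $u'+Tu\ni\zeta$ starting in the domain of $T$.

**Proof** Under statement 2), lemmas 2.5 and 3.5 give this length bound for the proximal iterates, uniformly in $\tau$. It passes to the limit by lemma 2.1. Conversely, $|u'|$ is nonincreasing, so the length bound gives statement 3). ∎

**Remark** Two problems are left open.

1) The tolerance $\sigma$ in theorem 3.2 is small and has not been optimized. In particular, for symmetric $A$, condition (3.3) is more restrictive than the positivity condition on the splitting in [Zhu.1988]. What is the largest $\sigma$ for a given pair $(A,C)$?

2) For linear $T$ one can take $M_2=M_1$ in theorem 2.3. What is the best bound for $M_2$ in terms of $M_1$ in general?
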